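\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand\epsilon{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A direct proof of the Bayes risk formula for semi-supervised learning with uncertain labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\'eger and Couillet gave a formula for the limiting Bayes risk of a two-class Gaussian mixture whose labels are known only through prior probabilities. Their derivation rests on a cavity lemma that assumes replica symmetry, while the rigorous route to such formulas passes through the limit of the mutual information. We give a short proof that needs neither. It combines a martingale bound, rotation invariance and one leave-one-out computation. We also identify the degenerate labelings for which the statement fails.
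\end{abstract}

\section{Introduction}

In semi-supervised learning, a classifier is trained on samples of which only some carry label information. The high-dimensional Gaussian mixture is a standard test case, because the smallest achievable error can be computed and compared with that of practical algorithms.

For exact labels, Lelarge and Miolane \cite{LM} obtained this error, and remarked that their method extends to noisy labels. They start from the limit of the mutual information, adapted from \cite{Miolane}, where it is proved by Guerra's interpolation, the Aizenman--Sims--Starr scheme and overlap concentration in a perturbed model. They then differentiate this limit to recover the overlaps. Such limits now have shorter proofs \cite{BM,EK}, but these still compute a free energy by interpolation and use its concentration.

A second line of work derives the equations for the overlaps directly. Nguyen and Couillet \cite{NC} use two cavity arguments, one over samples and one over coordinates, and assume that the overlaps converge to deterministic limits. L\'eger and Couillet \cite{LC} extend the formula to uncertain labels. Their key lemma is taken from \cite{NC} and inherits its assumption.

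This article has two aims:
\begin{itemize}
\item to prove the theorem of \cite{LC} without that assumption, and without free energy, interpolation or concentration inequalities;
\item to determine for which labelings it holds.
\end{itemize}

The closest work in method is that of Reeves and Pfister \cite{RP} on compressed sensing. They add observations one at a time, show that the posterior covariance is small for most sample sizes, and derive a fixed-point equation, using mutual information increments and concentration of the information density. That a few extra observations decorrelate a posterior is also the idea of the pinning lemma \cite{Montanari} and of Eldan's stochastic localization, see \cite{EM}. We borrow it. Two further steps make the proof short, and we have not seen them used for this problem. Rotation invariance replaces the cavity argument over coordinates. Testing the fixed-point equation against its own residual, in the spirit of the self-consistent equations of random matrix theory, then gives the concentration of the overlap along with its value.

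Section \ref{sec:model} fixes the model and Section \ref{sec:main} states the results. The whole proof of the theorem is in Section \ref{sec:proof}. Section \ref{sec:app} applies the theorem to degenerate labelings and to uncentered data.

\section{Model and Main Objective}
\label{sec:model}

Each sample $x_i\in\mathbb R^p$ comes with known probabilities $(d_{i1},d_{i2})$ that its class $y_i$ is $-1$ or $+1$. Put $\epsilon_i=d_{i2}-d_{i1}\in[-1,1]$. Unlabeled samples have $\epsilon_i=0$ and exactly labeled ones have $|\epsilon_i|=1$. The $\epsilon_i$ may depend on $n$. We give the index $0$ to the unlabeled sample to be classified, and write $X=(x_1,\dots,x_n)$ for the others.

\begin{assumption}[Data]
\label{ass:data}
For a fixed $\lambda>0$, $x_i=y_i\mu+z_i$, where $\mu$ is uniform on the sphere $\|\mu\|^2=\lambda$, $\E y_i=\epsilon_i$ and $z_i\sim\mathcal N(0,I_p)$. The variables $\mu$, $y_i$, $z_i$ are all independent.
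\end{assumption}

The prior on the class means $\pm\mu$ is left implicit in \cite{LC}. We use that of \cite{LM,NC}, on which \cite{LC} builds. Corollary \ref{cor:midpoint} allows the midpoint of the means to be unknown as well.

Let $\hat\mu=\E[\mu|X]$ and $\hat y_i=\E[y_i|X]$. We seek the limits of the Bayes risk and of the two overlaps,
\[
R_n=\inf_\phi\Prob\big(\phi(X,x_0)\neq y_0\big),\qquad
q_{u,n}=\E\langle\hat\mu,\mu\rangle=\E\|\hat\mu\|^2,\qquad
q_{v,n}=\frac1n\sum_{i=1}^n\E[y_i\hat y_i].
\]
With $Z\sim\mathcal N(0,1)$, set $\Q(t)=\Prob(Z>t)$ and
\[
F_\epsilon(q)=\E\,\psi_\epsilon(q+\sqrt q Z),\qquad
\psi_\epsilon(t)=\frac{\tanh t+\epsilon^2(1-\tanh t-\tanh^2t)}{1-\epsilon^2\tanh^2t}.
\]

\begin{assumption}[Growth]
\label{ass:growth}
As $n\to\infty$, $n/p\to c\in(0,\infty)$, and $\bar F(q)=\lim\frac1n\sum_{i=1}^nF_{\epsilon_i}(q)$ exists for $q\in[0,\lambda]$.
\end{assumption}

The limit $\bar F$ is part of the statement in \cite{LC}. It exists whenever the empirical law of the $\epsilon_i$ converges. Assumption 2 of \cite{LC} prints $p/n\to c$, but its equations require $n/p\to c$, the convention of its last figure and of \cite{LM,NC}.

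\section{Main Results}
\label{sec:main}

We measure the total label information by $S_n=\sum_{i=1}^n\epsilon_i^2$. Since $F_\epsilon(0)=\epsilon^2$, the ratio $S_n/n$ tends to $\bar\epsilon^2:=\bar F(0)$.

\begin{theorem}
\label{th:main}
Let Assumptions \ref{ass:data} and \ref{ass:growth} hold, with $S_n\to\infty$. Let $(q_u,q_v)$ be the largest solution in $[0,\lambda]\times[0,1]$ of
\begin{equation}
\label{eq:system}
q_u=\lambda\frac{\lambda cq_v}{1+\lambda cq_v},\qquad
q_v=\lim_{n\to\infty}\frac1n\sum_{i=1}^nF_{\epsilon_i}(q_u).
\end{equation}
It is the only solution if $\bar\epsilon^2>0$ or $\lambda^2c\le1$. Then:
\begin{itemize}
\item $R_n\to\Q(\sqrt{q_u})$;
\item $q_{u,n}\to q_u$ and $q_{v,n}\to q_v$. Moreover $\|\hat\mu\|^2$ and $\langle\hat\mu,\mu\rangle$ tend to $q_u$ in probability.
\end{itemize}
\end{theorem}

The condition $S_n\to\infty$ allows a vanishing fraction of labeled data. It does not appear in \cite{LC}, so we also settle the remaining cases.

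\begin{corollary}
\label{cor:degenerate}
Let Assumptions \ref{ass:data} and \ref{ass:growth} hold, with $S_n\not\to\infty$.
\begin{itemize}
\item[(i)] If $\lambda^2c\le1$ or $S_n\to0$, the limits of Theorem \ref{th:main} hold with the solution $(0,0)$ of \eqref{eq:system}.
\item[(ii)] Otherwise the overlaps do not converge to a solution of \eqref{eq:system}.
\end{itemize}
\end{corollary}

The statement of \cite{LC} is thus proved for every labeling for which it is true.

\begin{remark}
When $\bar\epsilon^2>0$ or $\lambda^2c\le1$, the proof quotes no outside result. Otherwise \eqref{eq:system} has a second solution, $(0,0)$. We discard it using the classical fact that the leading singular vector of the data is then correlated with $\mu$.
\end{remark}

\section{Proof of the Theorem}
\label{sec:proof}

\subsection{Three lemmas}

The first lemma collects known facts on the scalar channel. The expression for $\psi_\epsilon$ is from \cite{LC}, and the two estimates in the proof are standard \cite{GWSV}.

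\begin{lemma}
\label{lem:scalar}
Let $y\in\{\pm1\}$ have mean $\epsilon$ and be independent of $Z$. Put $h=\operatorname{artanh}\epsilon\in[-\infty,\infty]$, $U=qy+\sqrt qZ$ and $T=\tanh(h+U)$. Then $F_\epsilon(q)=\E[yT]=\E[T^2]\ge q/(1+q)$. The function $F_\epsilon$ is $1$-Lipschitz, and $F_\epsilon(q)/q$ is nonincreasing for $q>0$.
\end{lemma}

\begin{proof}
If $|\epsilon|=1$, then $T=y$ and $F_\epsilon=1$. Let $|\epsilon|<1$. Bayes' formula gives $T=\E[y|U]$, so $\E[yT]=\E[T^2]$. Given $y$, the variable $yT$ has the law of $\tanh(yh+q+\sqrt qZ)$. With $\tau=\tanh t$,
\[
\E\tanh(yh+t)=\frac{1+\epsilon}2\,\frac{\tau+\epsilon}{1+\epsilon\tau}+\frac{1-\epsilon}2\,\frac{\tau-\epsilon}{1-\epsilon\tau}=\psi_\epsilon(t),
\]
so $\E[yT]=F_\epsilon(q)$. Differentiating in $q$ and integrating by parts in $Z$,
\[
F_\epsilon'(q)=\E[(1-T^2)(1-yT)]=\E[(1-T^2)^2]\in[0,\,1-F_\epsilon(q)].
\]
The conditional mean is at least as accurate as a linear estimator, so
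\[
1-F_\epsilon(q)=\E(y-T)^2\le\E\Big(y-\frac U{1+q}\Big)^2=\frac1{1+q}.
\]
Hence $qF_\epsilon'(q)\le q/(1+q)\le F_\epsilon(q)$.
\end{proof}

The second lemma describes the effect of one sample under an arbitrary prior. We will apply it to the posterior given other samples. The second-moment comparison in part (c) is a quantitative form of those in \cite{LM,NC}.

\begin{lemma}
\label{lem:one}
Let $\mu$ have any law on the sphere $\|\mu\|^2=\lambda$, with mean $m$ and covariance $C$. Put $q=\|m\|^2$ and $\sigma=(\operatorname{tr}C^2)^{1/2}\le\lambda$. Let $x=y\mu+z$, where $y\in\{\pm1\}$ has mean $\epsilon$, $z\sim\mathcal N(0,I_p)$, and $\mu,y,z$ are independent. Put $m'=\E[\mu|x]$ and $\hat y=\E[y|x]$. Then, with constants depending only on $\lambda$:
\begin{itemize}
\item[(a)] $\epsilon^2\sigma^2\le(1+\lambda)\,\E\|m'-m\|^2$.
\item[(b)] $\E\|m'-m\|=O(\sqrt\sigma)$.
\item[(c)] With $G_\epsilon(q)=q+(\lambda-q)F_\epsilon(q)$,
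\[
\E[y\hat y]=F_\epsilon(q)+O(\sqrt\sigma),\qquad
\E[\hat y\langle x,\mu\rangle]=G_\epsilon(q)+O(\sqrt\sigma).
\]
If $\epsilon=0$, the least probability of error in guessing $y$ from $x$ is $\Q(\sqrt q)+O(\sqrt\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi=\mu-m$, and note that $\|C\|_{\rm op}\le\sigma$.

(a) We have $\E\langle m'-m,Cx\rangle=\E\langle\xi,Cx\rangle=\epsilon\sigma^2$ and $\E\|Cx\|^2\le(1+\lambda)\sigma^2$. Apply Cauchy--Schwarz.

(b) Let $u(x)$ be a unit vector in the direction of $m'-m$. A Gaussian change of measure and Cauchy--Schwarz give
\[
\E\|m'-m\|=\E\langle u(x),\xi\rangle
=\E\big[\langle u(z),\xi\rangle\,e^{y\langle\mu,z\rangle-\lambda/2}\big]\le\sqrt{\sigma e^\lambda}.
\]

(c) We compare $x$ with $\tilde x=ym+z$. The likelihood ratio of $(y,x)$ with respect to $(y,\tilde x)$, evaluated at $(y,\tilde x)$, is $L=\E_\xi\,e^{y\langle\xi,z\rangle-\|\xi\|^2/2}$. If $\xi'$ is an independent copy of $\xi$, then $\langle\xi,\xi'\rangle$ has mean $0$, variance $\sigma^2$ and modulus at most $4\lambda$. Therefore
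\[
\E(L-1)^2=\E e^{\langle\xi,\xi'\rangle}-1\le e^{4\lambda}\sigma^2,
\]
and the two laws are at total variation distance $O(\sigma)$.

Let $t(\cdot)=\tanh(h+\langle m,\cdot\rangle)$ and $T=t(\tilde x)=\E[y|\tilde x]$. With $\phi(x)=\operatorname{sign}(\hat y-t(x))$,
\[
\E|\hat y-t(x)|=\E[\phi(x)(y-t(x))]=\E[\phi(\tilde x)(y-T)]+O(\sigma)=O(\sigma).
\]
Also $\E(t(x)-T)^2\le\E\langle m,\xi\rangle^2\le\lambda\sigma$. As $|\hat y-t(x)|\le2$, we get $\E(\hat y-T)^2=O(\sigma)$.

The least probability of error is $\frac12(1-\E|\hat y|)$, and $\E\langle x,\mu\rangle^2=\lambda^2+\lambda$. So in each of the three quantities we may replace $\hat y$ by $T$ at a cost $O(\sqrt\sigma)$. Now $T=\tanh(h+qy+\langle m,z\rangle)$ is the variable of Lemma \ref{lem:scalar}. Thus $\E[yT]=F_\epsilon(q)$, and for $\epsilon=0$ the quantity $\frac12(1-\E|T|)$ is the error $\Q(\sqrt q)$ of the scalar channel. Finally, $(y,z)$ is independent of $\mu$, so Gaussian integration by parts gives
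\[
\E[T\langle x,\mu\rangle]=\lambda\E[yT]+\E[T\langle z,m\rangle]=\lambda F_\epsilon(q)+q\,\E[1-T^2]=G_\epsilon(q).\qedhere
\]
\end{proof}

The third lemma uses the uniform prior to express the estimate of $\mu$ through those of the labels.

\begin{lemma}
\label{lem:linear}
Consider $k$ samples as in Assumption \ref{ass:data}, with $k/p\to c$, and let $a=\lambda c/(1+\lambda c)$. Then
\[
\E\Big\|\E[\mu|x_1,\dots,x_k]-\frac ak\sum_{i=1}^k\E[y_i|x_1,\dots,x_k]\,x_i\Big\|\to0.
\]
\end{lemma}

\begin{proof}
Let $s=\frac1k\sum_{i=1}^ky_ix_i$, and let $\Pi$ be the orthogonal projection onto the line $\mathbb Rs$. Given all the pairs $(x_i,y_i)$, the density of $\mu$ on the sphere is proportional to $e^{k\langle\mu,s\rangle}$. By symmetry about this line, $\mu-\Pi\mu$ has conditional mean zero. The vector in the statement is therefore $\E[\Pi\mu-as\,|\,x_1,\dots,x_k]$.

Since $s-\mu\sim\mathcal N(0,I_p/k)$ is independent of $\mu$, we have $\langle\mu,s\rangle\to\lambda$ and $\|s\|^2\to\lambda+1/c=\lambda/a$ in probability. Hence $\|\Pi\mu-as\|=|\langle\mu,s\rangle-a\|s\|^2|/\|s\|$ tends to $0$ in probability. It is bounded in $L^2$, so it tends to $0$ in $L^1$. Jensen's inequality concludes.
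\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The risk and the overlaps are monotone in the number of samples. It is therefore enough to compute them at two convenient sizes $k_-\le n\le k_+$.

\medskip\noindent\textit{Step 1: two sizes at which the posterior covariance is small.}
Order the samples so that $|\epsilon_1|\le\dots\le|\epsilon_n|$, and append auxiliary samples with $\epsilon_i=1$ for $i>n$. Let $m_{k,i}$ and $C_{k,i}$ be the mean and covariance of $\mu$ given $\{x_j:1\le j\le k,\ j\ne i\}$, so that $i=0$ deletes nothing. Let $\sigma_{k,i}^2=\operatorname{tr}C_{k,i}^2$.

For fixed $i$, $(m_{k,i})_k$ is a martingale in the ball of radius $\sqrt\lambda$, so $\sum_k\E\|m_{k+1,i}-m_{k,i}\|^2\le\lambda$. Apply Lemma \ref{lem:one}(a) to each step with $k+1\ne i$, and bound the remaining term by $\lambda^2$. This gives
\[
\sum_{k\ge0}\epsilon_{k+1}^2\,\E\sigma_{k,i}^2\le K:=\lambda(1+\lambda)+\lambda^2.
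\]
The numbers $\delta_k=\E\sigma_{k,0}^2+\frac1n\sum_{i=1}^{2n}\E\sigma_{k,i}^2$ thus satisfy $\sum_k\epsilon_{k+1}^2\delta_k\le3K$.

Let $r=\lceil n/\sqrt{S_n}\rceil=o(n)$. By the ordering, the weights $\epsilon_{k+1}^2$ sum to at least $rS_n/n\ge\sqrt{S_n}$ on each of the ranges $n-r\le k<n$ and $n\le k<n+r$. These ranges therefore contain indices $k_-$ and $k_+$ with $\delta_{k_\pm}\le3K/\sqrt{S_n}\to0$. Let $k$ be either of them. Then $k/n\to1$ and, by Jensen's inequality,
\begin{equation}
\label{eq:small}
\E\sqrt{\sigma_{k,0}}+\frac1k\sum_{i=1}^k\E\sqrt{\sigma_{k,i}}\to0.
\end{equation}

\medskip\noindent\textit{Step 2: the random overlap solves the equation.}
Write $m=m_{k,0}$, $W=\|m\|^2$ and $W_i=\|m_{k,i}\|^2$, and let $\hat y_i$ now denote $\E[y_i|x_1,\dots,x_k]$. Since $(W-W_i)^2\le2\lambda^{3/2}\|m-m_{k,i}\|$, Lemma \ref{lem:one}(b) and \eqref{eq:small} give
\begin{equation}
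\label{eq:stable}
\frac1k\sum_{i=1}^k\E(W-W_i)^2\to0.
\end{equation}
On $[0,\lambda]$ define
\[
\bar G(q)=q+(\lambda-q)\bar F(q),\qquad
g(q)=q-a\bar G(q)=\frac{q-\lambda c(\lambda-q)\bar F(q)}{1+\lambda c}.
\]
Then $g(q)=0$ exactly when $(q,\bar F(q))$ solves \eqref{eq:system}. By Lemma \ref{lem:scalar}, the functions $g$, $F_\epsilon$ and $G_\epsilon$ are bounded and Lipschitz, uniformly in $\epsilon$. Since $k=n+o(n)$, the averages $\frac1k\sum_{i=1}^kF_{\epsilon_i}$ converge to $\bar F$ pointwise, hence uniformly. Now
\begin{align*}
\E[g(W)W]&=\E[g(W)\langle m,\mu\rangle]\\
&=\frac ak\sum_{i=1}^k\E[g(W)\,\hat y_i\langle x_i,\mu\rangle]+o(1)&&\text{by Lemma \ref{lem:linear}}\\
&=\frac ak\sum_{i=1}^k\E[g(W_i)\,\hat y_i\langle x_i,\mu\rangle]+o(1)&&\text{by \eqref{eq:stable} and Cauchy--Schwarz}\\
&=\frac ak\sum_{i=1}^k\E[g(W_i)\,G_{\epsilon_i}(W_i)]+o(1)&&\text{by Lemma \ref{lem:one}(c) and \eqref{eq:small}}\\
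&=\E[g(W)\,a\bar G(W)]+o(1)&&\text{by \eqref{eq:stable}.}
\end{align*}
In the fourth line we conditioned on the samples other than $x_i$, which determine $W_i$. Subtracting the last expression from the first,
\begin{equation}
\label{eq:residual}
\E[g(W)^2]\to0.
\end{equation}

\medskip\noindent\textit{Step 3: identifying the zero.}
As $g(0)\le0<g(\lambda)$, the function $g$ has a zero. A positive zero satisfies
\[
\lambda c\,\frac{\bar F(q)}q=\frac1{\lambda-q}.
\]
The left side is nonincreasing by Lemma \ref{lem:scalar} and the right side is strictly increasing, so there is at most one positive zero. If $q_u$ is the only zero of $g$, then \eqref{eq:residual} and continuity give $W\to q_u$ in probability.

Otherwise the zeros are $0$ and $q_u>0$. Then $\bar\epsilon^2=\bar F(0)=0$, so $\bar F(q)\le q$, and the last display forces $\lambda^2c>1$. In this case only, we use the following result.\footnote{See \cite[Section 3.1, (9)--(11)]{BN}. When $p>k$, transpose and rescale. The resulting $o(1)$ change in the spike is harmless, because the top singular value is isolated.}
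\begin{quote}
Let $A$ be a $p\times k$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $e,f$ be deterministic unit vectors. If $k/p\to c$ and $\lambda^2c>1$, the leading left unit singular vector $v$ of $\sqrt\lambda\,ef^\top+A$ satisfies $\langle v,e\rangle^2\to\rho:=(\lambda^2c-1)/(\lambda^2c+\lambda)>0$ in probability.
\end{quote}
Apply it to $[x_1,\dots,x_k]/\sqrt k$, conditionally on $\mu$ and the labels. We have
\[
\E[\langle v,\mu\rangle^2\,|\,x_1,\dots,x_k]=\langle v,m\rangle^2+v^\top C_{k,0}v\le W+\sigma_{k,0}.
\]
The left side tends to $\lambda\rho$ in $L^1$, and $\sigma_{k,0}\to0$ in probability. So $\Prob(W<\lambda\rho/2)\to0$, and \eqref{eq:residual} again gives $W\to q_u$ in probability.

\medskip\noindent\textit{Step 4: back to $n$ samples.}
Let $R(k)$ be the Bayes risk for $y_0$ given $x_0,x_1,\dots,x_k$. Apply Lemma \ref{lem:one}(c) to $x_0$ and to each $x_i$, and use \eqref{eq:small} and \eqref{eq:stable}. For both $k=k_-$ and $k=k_+$,
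\[
R(k)=\E\Q(\sqrt W)+o(1)\to\Q(\sqrt{q_u}),\qquad
\E W\to q_u,\qquad
\frac1n\sum_{i=1}^k\E[y_i\hat y_i]=\E\bar F(W)+o(1)\to q_v.
\]
The first quantity is nonincreasing in $k$. The other two are nondecreasing, since $\E W$ and $\E[y_i\hat y_i]=\E\hat y_i^2$ are second moments of martingales. The same limits therefore hold at $k=n$.

Finally, take $k=k_+$. Then $\E\|m-\hat\mu\|^2=\E W-q_{u,n}\to0$ and $\E\langle m,\mu-m\rangle^2\le\lambda\E\sigma_{k,0}\to0$. So $\|\hat\mu\|^2$ and $\langle\hat\mu,\mu\rangle$ have the same limit in probability as $W$. \qed

\section{Applications}
\label{sec:app}

\subsection{Degenerate labelings}

\begin{proof}[Proof of Corollary \ref{cor:degenerate}]
Here $\bar F(0)=0$, so $(0,0)$ solves \eqref{eq:system}. We use two comparison models. The \emph{enlarged model} has $\lceil\sqrt n\rceil$ more exactly labeled samples. It has the same $c$ and $\bar F$, and Theorem \ref{th:main} applies to it. The model $\Prob_0$ has uniform labels. Under $\Prob_0$, changing the signs of $\mu$ and of all labels preserves the law and leaves the data unchanged.

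(i) If $\lambda^2c\le1$, the enlarged model has limiting overlaps $0$ and limiting risk $1/2$, and monotonicity concludes. If $S_n\to0$, the $\chi^2$ divergence of $\Prob$ from $\Prob_0$ is $\prod_i(1+\epsilon_i^2)-1\to0$. Under $\Prob_0$, every bounded function of the data is uncorrelated with $\mu$ and with each label, which gives the claim.

(ii) Since $\lambda^2c>1$ and $\bar F(q)\ge q/(1+q)$, the function $g$ is negative just to the right of $0$. Its zeros are thus $0$ and some $q_u>0$. If the limit points of $S_n$ are exactly $0$ and $\infty$, then $q_{u,n}$ has both zeros as limit points and does not converge. Otherwise, pass to a subsequence along which $S_n$ has a limit in $(0,\infty)$. We show that $q_{u,n}$ tends to neither zero.

Fix $\theta>0$ with $\lambda^2c(1-\theta)>1$. Let $J$ index the $\lceil\theta n\rceil$ largest $|\epsilon_i|$, and let $S'=\sum_{i\in J}\epsilon_i^2\in[\theta S_n,S_n]$. Let $v$ be the leading left singular vector of the other samples, and $w=v\sum_{i\in J}\epsilon_i\langle v,x_i\rangle$. Then $\E\langle w,\hat\mu\rangle=\E\langle w,\mu\rangle=S'\,\E\langle v,\mu\rangle^2$ stays away from $0$, while $\E\|w\|^2\le S'+\lambda(S'+S'^2)$ is bounded. By Cauchy--Schwarz, $q_{u,n}\not\to0$.

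Suppose that $q_{u,n}\to q_u$. The posterior mean $\hat\mu^+$ of the enlarged model then satisfies $\E\|\hat\mu^+-\hat\mu\|^2=\E\|\hat\mu^+\|^2-q_{u,n}\to0$. By Theorem \ref{th:main}, the event $B=\{\langle\hat\mu(X),\mu\rangle\le0\}$ has $\Prob(B)\to0$. By symmetry, $\Prob_0(B)\ge1/2$. The likelihood ratio of $(\mu,X)$ with respect to $\Prob_0$ is $\Lambda=\prod_i(1+\epsilon_i\tanh\langle\mu,x_i\rangle)$. Under $\Prob_0$ the $\langle\mu,x_i\rangle$ are independent and symmetric, with a law depending only on $\lambda$. Hence
\[
\E_0\Lambda^{-1}=\prod_i\E_0\frac1{1-\epsilon_i^2\tanh^2\langle\mu,x_i\rangle}
\le\exp\big(S_n\,\E_0\sinh^2\langle\mu,x_1\rangle\big)=O(1).
\]
This contradicts $\Prob_0(B)^2\le\Prob(B)\,\E_0\Lambda^{-1}$.
\end{proof}

\subsection{Unknown midpoint}

The classes in \cite{LC} are balanced. In that case nothing was lost by centering their means.

\begin{corollary}
\label{cor:midpoint}
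In Theorem \ref{th:main}, let the class means be $b\pm\mu$, where $b$ is unobserved, has any law, and is independent of the other variables. If $\sum_i\epsilon_i=O(\sqrt n)$, the Bayes risk still tends to $\Q(\sqrt{q_u})$.
\end{corollary}

\begin{proof}
Revealing $b$ gives the lower bound. For the upper bound we may assume $q_u>0$. Let bars denote averages over $1\le i\le n$, draw an independent $\zeta\sim\mathcal N(0,I_p/n)$, and set
\[
x_i'=x_i-\bar x+\zeta=(y_i-\bar y)\mu+z_i',\qquad z_i'=z_i-\bar z+\zeta.
\]
The $z_i'$ are independent standard Gaussian vectors, independent of $\bar z$. Given $\mu$ and the labels, $X'$ is a Gaussian shift of the centered model, of squared length $\lambda n\bar y^2$. By Cauchy--Schwarz, an event of conditional probability $\pi$ in the centered model has conditional probability at most $(\pi e^{\lambda n\bar y^2})^{1/2}$ after the shift. Since $\E[n\bar y^2]=O(1)$, limits in probability carry over.

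Let $w$ be the centered-model estimator $\hat\mu$ evaluated at $X'$. Then $\|w\|^2$ and $\langle w,\mu\rangle$ tend to $q_u$ in probability. Given $y_0$,
\[
\langle w,x_0-\bar x\rangle=(y_0-\bar y)\langle w,\mu\rangle+\langle w,z_0-\bar z\rangle
\]
converges in law to $q_uy_0+\sqrt{q_u}Z$. Its sign has limiting error $\Q(\sqrt{q_u})$.
\end{proof}

\section{Concluding remarks}

The label information is what makes this problem elementary. A sample with $\epsilon_i\ne0$ moves the posterior mean unless the posterior covariance is already small, and a bounded martingale cannot move much at every step. A single leave-one-out computation then places the overlap near a solution of \eqref{eq:system}.

In models with several positive fixed points, the free energy is what selects the right one, and the present argument would not replace it. Here the bound $F_\epsilon(q)\ge q/(1+q)$ leaves at most one, whatever the confidences of the labels.

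\begin{thebibliography}{99}
\bibitem{LM} M. Lelarge and L. Miolane, ``Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting,'' arXiv:1907.03792, 2019.
\bibitem{Miolane} L. Miolane, ``Fundamental limits of low-rank matrix estimation: the non-symmetric case,'' arXiv:1702.00473, 2017.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, 2019, arXiv:1705.02780.
\bibitem{EK} A. El Alaoui and F. Krzakala, ``Estimation in the spiked Wigner model: a short proof of the replica formula,'' in \emph{Proc. IEEE ISIT}, 2018, pp. 1874--1878.
\bibitem{NC} M.-T. Nguyen and R. Couillet, ``Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture,'' in \emph{Proc. AISTATS}, 2023, arXiv:2303.02048.
\bibitem{LC} V. L\'eger and R. Couillet, ``Asymptotic Bayes risk of semi-supervised learning with uncertain labeling,'' arXiv:2403.17767, 2024.
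\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524, 2016.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' arXiv:2109.00709, 2021.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, ``Estimation in Gaussian noise: properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{BN} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol. 111, 2012. Equation numbers refer to arXiv:1103.2221.
\end{thebibliography}

\end{document}
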